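# Sharp Efficiency Bounds for Regularized Maximum Diversification Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koné (2021) states that the ridge, spectral cut-off and Landweber–Fridman estimators of the maximum diversification portfolio are asymptotically efficient when $N/(\alpha\sqrt T)\to0$. Here $N$ is the number of assets, $T$ the sample size and $\alpha$ the tuning parameter. We sharpen this result for i.i.d. returns with unit average variance and bounded portfolio kurtosis. For all three schemes, the expected relative loss of diversification ratio is at most a constant times the sum of an explicit bias term and $N/(\alpha T)$. Some condition on the bias is indispensable. For every $N\ge4$, the spectral cut-off bound is minimax up to constants over classes defined by a bias profile, and the minimax rate does not depend on $N$. Over markets with a fixed small lower bound on the eigenvalues, the absolute loss can vanish uniformly if and only if $N=o(T^{2/3})$. A data-driven cut-off attains the minimax relative rate in probability, up to an arbitrarily slowly growing factor. In strict factor markets with a known, fixed number of strong factors and diversifiable risk, a sequential variant is efficient when $N\to\infty$ and $\log N=o(T)$.

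**Keywords:** maximum diversification; regularization; minimax rate; factor model

**JEL Classification:** G11; C13; C58

## 1. Introduction

Markowitz (1952) made diversification a quantitative problem, but his solution requires expected returns, which are hard to estimate. Choueifaty and Coignard (2008) proposed to maximize instead the diversification ratio, the weighted sum of asset volatilities divided by the volatility of the portfolio. When short sales are allowed, the solution applies the inverse covariance matrix to the vector of volatilities. This inverse is unstable in large markets.

Koné (2021) stabilized it with three methods from the theory of inverse problems (see Carrasco et al. 2007). His Proposition 1 states that the resulting portfolios are asymptotically efficient if $\operatorname{tr}\Sigma=O(N)$ and $N/(\alpha\sqrt T)\to0$. This is the closest earlier result, and we know of no stronger one for this portfolio. It gives no rate for the loss, no lower bound and no guarantee for an estimated tuning parameter.

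More is known about the minimum variance portfolio. Bodnar et al. (2024) study ridge regularization when $N$ is proportional to $T$, and Fonseca (2026) studies regret under heavy tails. In factor models, Ding et al. (2021) and Chang et al. (2026) obtain asymptotically optimal risk, and Gurdogan and Shkolnik (2024) correct the bias caused by sample principal components. Spectral regularization is also well understood in regression with bounded or light-tailed regressors (Bauer et al. 2007; Blanchard and Mücke 2018; Cheng 2026). We borrow the notions of filter and effective dimension from that literature.

These results do not settle the maximum diversification problem, because its constraint vector is itself estimated. With Gaussian returns, the relative loss of the sample minimum variance portfolio does not depend on the covariance matrix (Kempf and Memmel 2006). In contrast, we show that no estimator of the maximum diversification portfolio is uniformly efficient, even with four Gaussian assets.

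Our main finding is that, under bounded portfolio kurtosis and a vanishing regularization bias, the growth condition can be weakened to $N/(\alpha T)\to0$. For $N\ge4$, no estimator can weaken it further uniformly over the markets with zero cut-off bias. We obtain this from matching finite-sample upper and lower bounds. We also give a tuning rule with an oracle inequality, and a sequential scheme that allows $\log N=o(T)$ in strict factor markets.

Section 2 sets out the model and Section 3 the estimators. Section 4 contains the efficiency bounds and the tuning rule. Section 5 treats factor markets, and Section 6 concludes. The proofs are in the appendices.

## 2. The Model

We observe i.i.d. excess returns $r_1,\dots,r_T\in\mathbb R^N$, $T\ge2$, with unknown mean $\mu$ and positive definite covariance matrix $\Sigma$. The vector of volatilities $\sigma$ has entries $\Sigma_{ii}^{1/2}$. For $M\succeq0$ we write $\|w\|_M^2=w'Mw$. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

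The diversification ratio is $DR(w)=w'\sigma/\|w\|_\Sigma$, with $DR(0)=0$. Put
$$x=\Sigma^{-1}\sigma,\qquad D=\sigma'\Sigma^{-1}\sigma=\|x\|_\Sigma^2 .$$
The ratio is maximized by $\omega=x/D$, and its maximum is $\sqrt D$. A single asset has ratio one, so $D\ge1$.

Since $D$ may grow with $N$, efficiency can refer to the relative loss
$$L(w)=1-DR(w)/\sqrt D\in[0,2]$$
or to the absolute loss $\sqrt D\,L(w)=DR(\omega)-DR(w)$. We treat both.

The number $1-L(w)$ is the cosine of the angle between $w$ and $x$ in the inner product given by $\Sigma$. If it is positive, $L(w)$ is at most the squared sine, which is at most $\|w-x\|^2_\Sigma/D$. Otherwise $\|w-x\|_\Sigma^2\ge D$. In both cases
$$L(w)\le 2\|w-x\|_\Sigma^2/D. \tag{1}$$

## 3. The Regularized Portfolios

Let $\hat\Sigma=T^{-1}\sum_t(r_t-\bar r)(r_t-\bar r)'$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ and orthonormal eigenvectors $\hat\phi_j$. Let $\hat\sigma_i=\hat\Sigma_{ii}^{1/2}$. Each scheme replaces $1/\lambda$ by a filter $g(\lambda)\ge0$ that depends on $\alpha>0$, and sets
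$$\hat x_\alpha=g(\hat\Sigma)\hat\sigma,\qquad \hat\omega_\alpha=\hat x_\alpha/(\hat\sigma'\hat x_\alpha).$$
The denominator is positive unless $\hat x_\alpha=0$, in which case we put $\hat\omega_\alpha=0$. Thus $L(\hat\omega_\alpha)=L(\hat x_\alpha)$.

### 3.1. The Three Schemes

- **Tikhonov, or ridge (TH):** $g(\lambda)=1/(\lambda+\alpha)$.
- **Spectral cut-off (SC):** $g(\lambda)=1/\lambda$ if $\lambda\ge\alpha$, and $g(\lambda)=0$ otherwise.
- **Landweber–Fridman (LF):** $g(\lambda)=\nu\sum_{l=0}^{m-1}(1-\nu\lambda)^l$, where $\nu\hat\lambda_1\le1$ and $\nu m=1/\alpha$.

In LF, the step $\nu$ and the number of iterations $m$ may depend on the data. Koné indexes this scheme by $1/m$. We use $1/(\nu m)$ so that $\alpha$ is on the scale of an eigenvalue in all three cases.

### 3.2. A Common Property

Let $\rho(\lambda)=1-\lambda g(\lambda)$. On the spectrum of $\hat\Sigma$,
$$0\le\rho\le1,\qquad(\lambda+\alpha)g(\lambda)\le2,\qquad \lambda^j\rho(\lambda)\le\gamma\alpha^j\quad(j=0,\dots,k). \tag{2}$$
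For TH this holds with $k=1$ and $\gamma=1$. For SC it holds for every $k$ with $\gamma=1$, and we also allow $k=\infty$. For LF it holds for every finite $k\ge1$ with $\gamma=k!$, because $g\le1/\alpha$ and $\rho(\lambda)\le e^{-\lambda/\alpha}$.

## 4. Properties of the Selected Portfolio

### 4.1. Efficiency of the Regularized Portfolios

**Assumption A.** $\operatorname{tr}\Sigma=N$.

**Assumption B.** $E[(u'(r_1-\mu))^4]\le\kappa\,(u'\Sigma u)^2$ for every $u\in\mathbb R^N$.

Assumption A is Koné's trace condition in normalized form. It only fixes the unit in which returns and $\alpha$ are measured. Assumption B says that every portfolio has kurtosis at most $\kappa$. It holds for Gaussian returns with $\kappa=3$, and for multivariate Student returns with more than four degrees of freedom.

Let $\lambda_1\ge\dots\ge\lambda_N$ and $\phi_j$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. The $j$th principal component contributes the share $\pi_j=(\sigma'\phi_j)^2/(\lambda_jD)$ of $D$. Define the bias and the effective dimension by
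$$b_k(\alpha)=\sum_j\pi_j\min\Big\{1,\Big(\frac{2\alpha}{\lambda_j}\Big)^{2k}\Big\},\qquad b_\infty(\alpha)=\sum_{\lambda_j\le2\alpha}\pi_j,\qquad d(\alpha)=\sum_j\frac{\lambda_j}{\lambda_j+\alpha}.$$

**Proposition 1.** *Under Assumptions A and B, for each scheme with its $(k,\gamma)$, and for all $N\ge1$, $T\ge2$ and $\alpha>0$,*
$$E\,L(\hat\omega_\alpha)\le C\gamma^2\Big\{b_k(\alpha)+\frac\kappa T\Big(d(\alpha)+\frac{N}{(\alpha+\lambda_N)D}\Big)\Big\}. \tag{3}$$
*In particular,*
$$E\,L(\hat\omega_\alpha)\le C\gamma^2\Big\{b_k(\alpha)+\frac{\kappa N}{(\alpha+\lambda_N)T}\Big\}. \tag{4}$$
*If the kurtosis bound is imposed only on the individual assets, (3) holds with $N^2/\alpha^2$ in place of $d(\alpha)$.*

**Proof.** See Appendix A.

**Corollary 1.** *Consider a sequence of markets satisfying Assumptions A and B, with $\kappa$ and $k$ fixed.*

*(i) If $b_k(\alpha)\to0$ and $N/(\alpha T)\to0$, then $DR(\hat\omega_\alpha)/DR(\omega)\to1$ in mean.*

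*(ii) If $\sqrt D\,b_k(\alpha)\to0$ and $N/(\alpha T^{2/3})\to0$, then $DR(\hat\omega_\alpha)-DR(\omega)\to0$ in mean.*

**Proof.** Part (i) follows from (4). For (ii), $D(1-b_\infty(\alpha))\le N/(2\alpha)$ and $b_\infty\le b_k$, so eventually $D\le N/\alpha$. Now multiply (4) by $\sqrt D$. ∎

**Comment on Proposition 1.** The term $d(\alpha)/T$ in (3) is the cost of estimating the covariance matrix, and the last term is the cost of estimating the volatilities. Both growth conditions in Corollary 1 are weaker than $N/(\alpha\sqrt T)\to0$. If $\lambda_N$ is bounded away from zero, (4) gives relative efficiency for $N=o(T)$ and any $\alpha\to0$.

Koné's statement contains neither a moment condition nor a bias condition. His proof, however, uses root-$T$ convergence of $\hat\Sigma/N$, and it treats the regularization bias as negligible. The last sentence of Proposition 1 recovers his growth condition, for the relative loss, from fourth moments of individual assets and a vanishing bias. The next section shows that a bias condition cannot be omitted.

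### 4.2. Optimality of the Bounds

Fix $\kappa\ge3$. A *bias profile* is a nondecreasing function $\psi:(0,\infty)\to[0,1]$ with $\psi(a)=1$ for $a\ge1/4$. Let $\mathcal M_N(\psi)$ be the set of return distributions that satisfy Assumptions A and B and
$$\sum_{\lambda_j\le aN}\pi_j\le\psi(a)\quad\text{for all }a>0.$$
Put
$$\varepsilon_T(\psi)=\inf_{a>0}\Big\{\psi(a)+\frac1{aT}\Big\}\in(0,1].$$
Below, $\inf_{\hat w}$ runs over all portfolio rules based on $r_1,\dots,r_T$.

**Proposition 2.** *For every bias profile $\psi$, every $N\ge4$ and every $T\ge2$,*
$$c\,\varepsilon_T(\psi)\le\inf_{\hat w}\sup_{\mathcal M_N(\psi)}E\,L(\hat w)\le C\kappa\,\varepsilon_T(\psi).$$
*The upper bound is attained by SC. The lower bound holds already for Gaussian returns.*

**Proof.** See Appendix B.

**Comment on Proposition 2.** Three profiles are of particular interest.

First, let $\alpha<N/8$ and $\psi(a)=1\{a>2\alpha/N\}$. The class consists of the markets with $b_\infty(\alpha)=0$, and $\varepsilon_T(\psi)=\min\{1,N/(2\alpha T)\}$. A uniformly efficient rule therefore exists on this class if and only if $N/(\alpha T)\to0$.

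Second, let $\psi(a)=\min\{1,(4a)^s\}$ with $s>0$. The minimax rate is $T^{-s/(s+1)}$ for every $N\ge4$, however large $N$ is relative to $T$. This is the classical rate of an inverse problem with deterministic noise of size $T^{-1/2}$ (Engl et al. 1996).

Third, $\psi\equiv1$ gives $\varepsilon_T(\psi)=1$. For any rule and any sequence $N_T\ge4$, there are then Gaussian markets satisfying Assumption A along which neither loss tends to zero in probability. So Koné's proposition needs an additional hypothesis when the market varies with $T$.

For the absolute loss, let $\mathcal E_N(\lambda)$ be the set of distributions that satisfy Assumptions A and B and have $\lambda_N\ge\lambda$.

**Proposition 3.** *Let $N\ge4$, $0<\lambda\le1/4$ and $T\ge N/\lambda$. Then*
$$\frac cT\Big(\frac{N^{3/2}}{\sqrt\lambda}+\frac N\lambda\Big)\le\inf_{\hat w}\sup_{\mathcal E_N(\lambda)}E\big[DR(\omega)-DR(\hat w)\big]\le\frac{C\kappa}T\Big(\frac{N^{3/2}}{\sqrt\lambda}+\frac N\lambda\Big).$$
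*If instead $T<N/\lambda$, the minimax absolute loss is at least $c$.*

**Proof.** See Appendix B.

For fixed $\lambda$, the threshold for absolute efficiency is thus exactly $N=o(T^{2/3})$. The next result shows that the restriction $N\ge4$ is needed.

**Proposition 4.** *Let $N\le3$ and let Assumption B hold. Whatever $\Sigma$ is, the unregularized rule $\hat\Sigma^{-1}\hat\sigma$, set to zero when $\hat\Sigma$ is singular, has expected relative loss at most $C\kappa/T$.*

**Proof.** See Appendix C.

### 4.3. Data-Driven Choice of the Tuning Parameter

The best $\alpha$ depends on the unknown bias. We select the number of principal components by a version of the discrepancy principle of Morozov (1966); see Celisse and Wahl (2021) for its use in regression. Here the noise level involves the unknown $D$, so our threshold moves with the fitted diversification ratio.

Let $s_j=\hat\sigma'\hat\phi_j$ and
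$$\hat x_{(m)}=\sum_{j\le m}\frac{s_j}{\hat\lambda_j}\hat\phi_j,\qquad \hat D_m=\sum_{j\le m}\frac{s_j^2}{\hat\lambda_j},\qquad R_m=\sum_{j>m}s_j^2 .$$
Thus $\hat D_m$ is the squared in-sample ratio of the SC portfolio with $m$ components. Given $\tau>0$, put $h=\tau\operatorname{tr}\hat\Sigma/T$, $\hat\lambda_{N+1}=0$ and
$$\hat m=\min\{m\ge0:\ R_m\le h\hat D_m\ \text{ or }\ \hat\lambda_{m+1}<h\}.$$

**Proposition 5.** *Under Assumptions A and B, if $\kappa\le\tau\le T$, there is an event $F$ with $P(F)\ge1-C\kappa/\tau$ such that*
$$E\big[L(\hat x_{(\hat m)})1_F\big]\le C\inf_{\alpha>0}\Big\{b_\infty(\alpha)+\frac{\tau N}{\alpha T}\Big\}.$$

**Proof.** See Appendix D.

**Comment on Proposition 5.** Let $\tau=\tau_T\to\infty$ as slowly as we like. The loss is then $O_p(\tau_T\,\varepsilon_T(\psi))$, uniformly on each class $\mathcal M_N(\psi)$. The rule uses neither $\psi$ nor $\kappa$, and it does not depend on the unit of measurement.

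## 5. Large Factor Markets

In a factor market where risk can be diversified away, most of $D$ comes from bounded eigenvalues. Corollary 1 then covers only $N=o(T)$. The factor structure allows us to go much further. In this section we replace Assumption A by the following condition.

**Assumption C.** $\Sigma=BB'+\Psi$, where $B$ is $N\times K$ and $\Psi$ is diagonal. For some $\Lambda\ge1$ and all $i$,
$$\Psi_{ii}\ge1/\Lambda,\qquad\sigma_i^2\le\Lambda,\qquad B'B\succeq(N/\Lambda)I_K,\qquad D\ge N/\Lambda .$$

The last condition holds, for a suitable $\Lambda$, when the angle between $\sigma$ and the column space of $B$ is bounded away from zero. We take $K$ and $\Lambda$ as known. The factors, $B$ and $\Psi$ are unobserved.

Let $n=\lfloor T/3\rfloor$, and compute $\hat\Sigma$ and $\hat\sigma$ from the first $n$ returns. Let $\hat\Sigma_K=\sum_{j\le K}\hat\lambda_j\hat\phi_j\hat\phi_j'$. Let $W$ be the diagonal matrix whose entries are $(\hat\Sigma-\hat\Sigma_K)_{ii}$, clipped to $[1/\Lambda,\Lambda]$. With $u_t=(r_{n+2t}-r_{n+2t-1})/\sqrt2$, define
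$$w_0=W^{-1}\hat\sigma,\qquad w_t=w_{t-1}-\eta\,W^{-1}u_tu_t'w_{t-1}\quad(t=1,\dots,n),\qquad\eta=\frac{\Lambda^2\log N}{Nn}.$$
This is a Landweber-type iteration that uses fresh returns at each step. It is stopped after the factor exposure has been removed and before the rest of the portfolio has moved appreciably.

**Proposition 6.** *Under Assumptions B and C, for all $N\ge2$ and $T\ge6$,*
$$E\,L(w_n)\le C(K,\Lambda,\kappa)\Big(\frac{\log N}{T}+\frac1N\Big).$$

**Proof.** See Appendix E.

**Comment on Proposition 6.** The portfolio is efficient in the relative sense when $N\to\infty$ and $\log N=o(T)$. For comparison, the minimum variance theory of Chang et al. (2026) assumes Gaussian idiosyncratic returns and $N=o(T^2)$. It does allow weak factors and correlated idiosyncratic returns, which we do not.

The ingredients of the rule are known. Estimating $\Psi$ from principal component residuals follows Fan et al. (2013), and Chang et al. also weight by an estimate of $\Psi$. The update is the least mean squares step of adaptive filtering (Frost 1972), and we analyze it by the usual bias–variance decomposition (see Bach and Moulines 2013).

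## 6. Conclusions

Under bounded portfolio kurtosis and a vanishing bias, the three regularized portfolios are efficient in the relative sense when $N/(\alpha T)\to0$. With four or more assets, the spectral cut-off bound is minimax up to constants, and a feasible stopping rule nearly attains it. In the strict factor markets of Section 5, a sequential scheme allows $\log N=o(T)$.

Our results are theoretical and concern independent returns. We have not analyzed Koné's cross-validation criterion, and we do not claim that the rate in Proposition 6 is optimal.

## Appendix A. Proof of Proposition 1

Write $z_t=r_t-\mu$, $\Delta=\Sigma-\hat\Sigma$, $A=\Sigma+\alpha I$ and $\hat A=\hat\Sigma+\alpha I$. Let $G(\alpha)$ be the event $\{A\preceq4\hat A\}$.

**Lemma A1.** *Under Assumption B, for nonrandom $y$ and $M\succeq0$:*

*(a) $E\|(z_1z_1'-\Sigma)y\|_M^2\le E\|z_1z_1'y\|_M^2\le\kappa\operatorname{tr}(M\Sigma)\|y\|_\Sigma^2$.*

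*(b) $E\|\Delta y\|_M^2\le C\kappa\operatorname{tr}(M\Sigma)\|y\|_\Sigma^2/T$.*

*(c) $E\|\hat\sigma-\sigma\|^2\le C\kappa\operatorname{tr}\Sigma/T$ and $E\|\Delta\|_F^2\le C\kappa(\operatorname{tr}\Sigma)^2/T$.*

*(d) $P(G(\alpha)^c)\le C\kappa\,d(\alpha)/T$.*

*Part (c) needs the kurtosis bound only for individual assets.*

**Proof.** (a) Write $M=\sum_jv_jv_j'$. By Cauchy–Schwarz, $E(v_j'z_1)^2(y'z_1)^2\le\kappa\|v_j\|_\Sigma^2\|y\|_\Sigma^2$. Sum over $j$. Centering can only reduce the second moment.

(b) We have $\hat\Sigma=T^{-1}\sum_tz_tz_t'-\bar z\bar z'$. The first term is handled by (a) and independence. The vector $\bar z$ has covariance $\Sigma/T$ and satisfies Assumption B with constant $\kappa+3\le4\kappa$. Hence (a) also bounds the second term.

(c) With coordinate vectors, (b) gives $E\Delta_{ij}^2\le C\kappa\sigma_i^2\sigma_j^2/T$, and only the kurtosis of assets $i$ and $j$ is used. Moreover, $|\hat\sigma_i-\sigma_i|\le|\Delta_{ii}|/\sigma_i$.

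(d) This is a lower-tail bound of the kind proved by Koltchinskii and Mendelson (2015) and Oliveira (2016). Let $U=\{u:u'Au=1\}$ and $f(s)=\min\{s^2,\kappa\}$. Since $s^2-f(s)\le s^4/(4\kappa)$, we have $Ef(u'z_1)\ge u'\Sigma u-1/4$ on $U$. Let
$$Z=\sup_{u\in U}\Big|\frac1T\sum_tf(u'z_t)-Ef(u'z_1)\Big|.$$
For an $\ell$-Lipschitz $f$ with $f(0)=0$, symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give
$$EZ^2\le16\ell^2\,E\sup_{u\in U}\Big|\frac1T\sum_t\epsilon_tu'z_t\Big|^2,$$
where the $\epsilon_t$ are independent random signs. Here $\ell=2\sqrt\kappa$, and the last expectation equals $d(\alpha)/T$. Also $E\|\bar z\|^2_{A^{-1}}=d(\alpha)/T$.

By Markov's inequality, $Z\le1/4$ and $\|\bar z\|_{A^{-1}}^2\le1/4$ outside an event of probability at most $C\kappa d(\alpha)/T$. In that case $u'\hat Au\ge u'\Sigma u-3/4+\alpha\|u\|^2=1/4$ for all $u\in U$. ∎

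We now prove the proposition. Under fourth moments, $\hat A$ need not be bounded above by a constant multiple of $A$. The argument therefore uses only the one-sided event $G=G(\alpha)$. On $G$, for any vector $v$ and any function $f$,
$$\|v\|_\Sigma\le2\|v\|_{\hat A},\qquad\|f(\hat\Sigma)v\|_{\hat A}\le2\max_j|(\hat\lambda_j+\alpha)f(\hat\lambda_j)|\;\|v\|_{A^{-1}}. \tag{A1}$$

Let $\varepsilon$ denote the expression in braces in (3). Let $x_0$ be the projection of $x$ on the $\phi_j$ with $\lambda_j>2\alpha$, so that $\|x-x_0\|_\Sigma^2=Db_\infty(\alpha)\le D\varepsilon$. We have
$$\hat x_\alpha-x_0=g(\hat\Sigma)\big[(\hat\sigma-\sigma)+\Sigma(x-x_0)+\Delta x_0\big]-\rho(\hat\Sigma)x_0. \tag{A2}$$

*The first term.* By Lemma A1, the three vectors in brackets have expected squared $A^{-1}$-norms at most
$$\frac{C\kappa N}{(\alpha+\lambda_N)T},\qquad Db_\infty(\alpha),\qquad\frac{C\kappa\,d(\alpha)D}{T}.$$
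By (2) and (A1), the squared $\hat A$-norm of the first term of (A2), multiplied by $1_G$, has expectation at most $CD\varepsilon$.

*The second term.* Let $k$ be finite and put $y_j=\Sigma^{-j}x_0$. Then $\|y_j\|_\Sigma\le(2\alpha)^{-j}\sqrt D$ and $y_j=\Delta y_{j+1}+\hat\Sigma y_{j+1}$. We iterate this identity, as in the series solution of Sylvester's equation (Bhatia 1997, Chapter VII), to obtain
$$\rho(\hat\Sigma)x_0=\sum_{j=0}^{k-1}\rho(\hat\Sigma)\hat\Sigma^j\Delta y_{j+1}+\rho(\hat\Sigma)\hat\Sigma^ky_k .$$

By (2) and (A1), on $G$ the $j$th summand has $\hat A$-norm at most $4\gamma\alpha^{j+1}\|\Delta y_{j+1}\|_{A^{-1}}$. The vector $y_{j+1}$ is nonrandom. So Lemma A1(b) bounds the root mean square of this quantity by $C\gamma2^{-j}(\kappa d(\alpha)D/T)^{1/2}$, which is summable in $j$.

The remainder has $\hat A$-norm at most $\gamma\alpha^k\|y_k\|_{\hat A}$. Since $E\hat\Sigma\preceq\Sigma$,
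$$\alpha^{2k}E\|y_k\|_{\hat A}^2\le\tfrac32\alpha^{2k}\|y_k\|_\Sigma^2\le\tfrac32Db_k(\alpha).$$
Minkowski's inequality now gives $E[1_G\|\rho(\hat\Sigma)x_0\|_{\hat A}^2]\le C\gamma^2D\varepsilon$. The constant does not depend on $k$, so for SC we may let $k\to\infty$.

*Conclusion.* Define
$$Y=\big(\|\hat x_\alpha-x\|_\Sigma^2+\|\hat x_\alpha-x\|_{\hat\Sigma}^2+\|\rho(\hat\Sigma)x\|_{\hat\Sigma}^2\big)/D .$$
We also have $E\|x-x_0\|_{\hat\Sigma}^2\le Db_\infty(\alpha)$. Together with (A1) and Lemma A1(d), the bounds above yield
$$E[Y1_G]+P(G^c)\le C\gamma^2\varepsilon. \tag{A3}$$
Inequality (3) follows from (1) and $L\le2$. Inequality (4) follows from $D\ge1$ and $d(\alpha)\le N/(\alpha+\lambda_N)$.

Suppose finally that only the individual assets have bounded kurtosis. The event $G$ holds when $\|\Delta\|\le3\alpha/4$, and $\|\Delta y_j\|_{A^{-1}}\le\|\Delta\|\,\|y_j\|_\Sigma/\alpha$ for $j\ge0$. Part (c) of the lemma can therefore replace parts (b) and (d), with $N^2/\alpha^2$ in place of $d(\alpha)$. ∎

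## Appendix B. Proofs of Propositions 2 and 3

Split the assets into two groups of sizes $n_1=\lfloor N/2\rfloor\ge2$ and $n_2=N-n_1$. For $l=1,2$, we use three objects supported on group $l$:

- $e_l$, the unit vector with equal positive entries;
- $P_l$, the orthogonal projector on the vectors whose entries sum to zero;
- $H_l$, the matrix with entries $\cos(2\pi(i-j)/n_l)$.

The matrix $H_l$ is positive semidefinite, has rank at most two, has unit diagonal on group $l$, and satisfies $H_le_l=0$. Put $e_\pm=(e_1\pm e_2)/\sqrt2$. Multiplying $\Sigma$ by a positive number changes neither $DR$ nor the shares $\pi_j$.

The next lemma builds two nearly indistinguishable markets that share a low-variance spread portfolio. The optimal position in the spread is long in one market and short in the other.

**Lemma A2.** *Let $N\ge4$, $a\in(0,1/4]$, $\varepsilon\in(0,1]$ and $a\varepsilon\le2/T$. There are two Gaussian markets satisfying Assumption A with the following properties.*

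*(i) A share $p\le\varepsilon/2$ of $D$ lies on an eigenvector with eigenvalue $aN$, and the rest on an eigenvector with eigenvalue at least $N/4$. All other eigenvalues are at least $1/4$.*

*(ii) Every rule has $E\,L\ge c\varepsilon$ in one of the two markets.*

**Proof.** For $\theta=\pm\sqrt{a\varepsilon}/5$, let
$$\Sigma_\theta=(4-8a)e_+e_+'+8a\,e_-e_-'+\frac{1+\theta}{n_1}H_1+\frac{1-\theta}{n_2}H_2+\frac{P_1}{n_1-1}+\frac{P_2}{n_2-1}.$$
The diagonal entries are $(4+\theta)/n_1$ in the first group and $(4-\theta)/n_2$ in the second, so the trace is 8. The two markets are $\mathcal N(0,(N/8)\Sigma_\theta)$. Their eigenvalues are as stated, because $n_l-1\le N/2$.

We compute with $\Sigma_\theta$. Its volatility vector is
$$\sigma=\sqrt{4+\theta}\,e_1+\sqrt{4-\theta}\,e_2=s_+e_++s_-e_-,$$
where $s_+s_-=\theta$ and $s_+^2=4+\sqrt{16-\theta^2}\in[7,8]$. The share $p$ of $e_-$ is the same for both signs of $\theta$, and
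$$\frac p{1-p}=\frac{s_-^2}{8a}\cdot\frac{4-8a}{s_+^2}=\frac{\varepsilon(4-8a)}{200\,s_+^4}.$$
Hence $c\varepsilon\le p\le\varepsilon/2$, which proves (i).

Suppose that $\theta\,w'e_-\le0$. Then $w'\sigma\le s_+|w'e_+|$ and $\|w\|_{\Sigma_\theta}\ge\sqrt{4-8a}\,|w'e_+|$. It follows that $DR(w)\le\sqrt{(1-p)D}$ and $L(w)\ge p/2$.

The matrices $\Sigma_\theta$ and $\Sigma_{-\theta}$ commute. They differ in at most four eigendirections, with eigenvalue ratios $(1+t)/(1-t)$ for some $|t|\le|\theta|\le1/2$. Each such direction contributes $2t^2/(1-t^2)$ to the symmetrized Kullback–Leibler divergence. The divergence between the two samples is therefore at most $32T\theta^2/3\le1$.

The two error probabilities of any test sum to at least $\frac12e^{-KL}$ (Tsybakov 2009, Lemma 2.6). Apply this to the test based on the sign of $\hat w'e_-$. In one of the two markets, $E\,L(\hat w)\ge p/(8e)$. ∎

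**Proof of Proposition 2.** For the upper bound, apply (4) to SC with $k=\infty$ and $\alpha=aN/2$, and optimize over $a$.

For the lower bound, let $\varepsilon=\varepsilon_T(\psi)$ and $a=\min\{1/4,\,2/(\varepsilon T)\}$. If $a=1/4$, then $\psi(a)=1$. Otherwise $\psi(a)\ge\varepsilon-1/(aT)=\varepsilon/2$. In both cases $p\le\psi(a)$. Since $\psi$ is nondecreasing and equals one on $[1/4,\infty)$, both markets of Lemma A2 belong to $\mathcal M_N(\psi)$. ∎

**Proof of Proposition 3.** For the upper bound, use SC with $\alpha=\lambda/3$, so that $b_\infty(\alpha)=0$. Multiply (3) by $\sqrt D$, and use $d(\alpha)\le N$ and $1\le D\le N/\lambda$.

Next apply Lemma A2 with $a=\lambda/N$ and $\varepsilon=\min\{1,N/(\lambda T)\}$. Both markets lie in $\mathcal E_N(\lambda)$. Since $D\ge1$, the minimax absolute loss is at least $c\varepsilon$.

It remains to obtain the term $N^{3/2}/(\sqrt\lambda\,T)$ when $T\ge N/\lambda$. For $N<72$ it is at most $9N/(\lambda T)$, so let $N\ge72$.

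Consider the vectors supported on the second group and orthogonal to $e_2$ and to the range of $H_2$. They form a space of dimension $q\ge N/2-3\ge\max\{32,N/4\}$. Put $\delta^2=q/(64T)\le1/4$. By the Varshamov–Gilbert lemma (Tsybakov 2009, Lemma 2.9), this space contains a set $\mathcal V$ of at least $2^{q/8}$ vectors of norm $\delta$ whose pairwise squared distances are at least $\delta^2/2$.

With $\ell=4\lambda\le1$, define
$$\Sigma_v=H_1+H_2+\ell(I+e_1v'+ve_1'),\qquad v\in\mathcal V.$$
This matrix has constant diagonal $1+\ell$, and $\Sigma_v\succeq(\ell/2)I$. Hence $\mathcal N(0,\Sigma_v/(1+\ell))$ belongs to $\mathcal E_N(\lambda)$. Direct multiplication gives $\Sigma_vy_v=\ell\,1_N$ for
$$y_v=\frac{\sqrt{n_1}}{1-\delta^2}(e_1-v)+\sqrt{n_2}\,e_2 .$$
So $y_v$ is optimal, and $D=(1+\ell)1_N'y_v/\ell\ge N/(4\lambda)$.

All the $y_v$ have the same squared norm, which is at most $3N$. They lie in the kernel of $H_1+H_2$, so $\|y_v\|_{\Sigma_v}^2\le(3\ell/2)\|y_v\|^2$. Write $\bar w=w/\|w\|$, with $\bar0=0$. For $w\ne0$ and $t=\|y_v\|_{\Sigma_v}/\|w\|_{\Sigma_v}$,
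$$L(w)=\frac{\|tw-y_v\|_{\Sigma_v}^2}{2\|y_v\|_{\Sigma_v}^2}\ge\frac{\|tw-y_v\|^2}{6\|y_v\|^2}\ge\frac{\|\bar w-\bar y_v\|^2}{24}.$$
The final bound also holds for $w=0$. For distinct $v,\tilde v\in\mathcal V$, we have $\|\bar y_v-\bar y_{\tilde v}\|^2\ge n_1\delta^2/(6N)\ge\delta^2/18$.

The divergence of the sample under $v$ from the sample under $v=0$ is $-\frac T2\log(1-\delta^2)\le q/64$. By Fano's inequality, any estimator of $v$ has average error probability at least
$$1-\frac{q/64+\log2}{\log|\mathcal V|}\ge\frac12 .$$
Apply this to the estimator that picks the $\bar y_v$ nearest to the normalized portfolio. For some $v$ we obtain $E\,L(\hat w)\ge c\delta^2\ge cN/T$. Multiplying by $\sqrt D$ completes the proof. ∎

## Appendix C. Proof of Proposition 4

Let $Q=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $\delta=\|Q-I\|$. Since $N\le3$, Lemma A1(b) gives $E\delta^2\le C\kappa/T$. It suffices to show that $L\le C\delta^2$, and we may assume $\delta\le1/2$.

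Let $v_i$ be the $i$th column of $\Sigma^{1/2}$ divided by $\sigma_i$. These are linearly independent unit vectors. Put $f=\Sigma^{-1/2}\sigma$ and $\xi=\Sigma^{-1/2}(\hat\sigma-\sigma)$. Then $\|f\|^2=D$, $f'v_i=1$ and $\xi'v_i=\varphi(v_i)$, where
$$\varphi(v)=\sqrt{1+v'(Q-I)v}-1 .$$
On the unit ball, $\varphi$ and its first two derivatives are bounded by $C\delta$.

Let $P$ be the orthogonal projector on $f^\perp=\operatorname{span}\{v_i-v_1\}$, and let $\zeta=P(\xi-\nabla\varphi(v_1))$. Taylor's formula gives
$$|\zeta'(v_i-v_1)|\le C\delta\|v_i-v_1\|^2 .$$
For $N\le2$ this implies $\|\zeta\|\le C\delta$.

For $N=3$, label the points so that $v_2v_3$ is the longest side of their triangle, and call its length $l$. The inner products of $\zeta$ with the two unit edge directions at $v_1$ are at most $C\delta l$ in absolute value. The triangle is inscribed in the unit sphere, so its circumradius is at most one. By the law of sines, the angle at $v_1$ has sine at least $l/2$. Hence $\|\zeta\|\le C\delta$ again.

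Thus $\|P\xi\|\le C\delta$. Write $\xi=P\xi+tf$. The inner product with $v_1$ gives $|t|\le C\delta$, so $\|\xi\|\le C\delta\sqrt D$. Finally,
$$\|\hat\Sigma^{-1}\hat\sigma-x\|_\Sigma=\|Q^{-1}(f+\xi)-f\|\le C\delta\sqrt D,$$
and (1) applies. ∎

## Appendix D. Proof of Proposition 5

Put $h_0=\tau N/T$ and $\xi=\hat\sigma-\hat\Sigma x=(\hat\sigma-\sigma)+\Delta x$. Let $F$ be the intersection of $G(h_0)$ with the events
$$h_0/2\le h\le2h_0,\qquad\|\xi\|^2\le h_0D/32,\qquad\big|\|x\|_{\hat\Sigma}-\sqrt D\big|\le\sqrt D/4 .$$
We have $d(h_0)\le T/\tau$ and $\operatorname{tr}\hat\Sigma=\|\hat\sigma\|^2$. Lemma A1 also gives $E\|\xi\|^2\le C\kappa ND/T$ and $E(x'\Delta x)^2\le C\kappa D^2/T$. Parts (c) and (d) of that lemma and Markov's inequality then yield $P(F^c)\le C\kappa/\tau$.

Fix $\alpha$ and let $\varepsilon=b_\infty(\alpha)+h_0/\alpha$. If $\alpha<2h_0$, then $\varepsilon\ge1/2$ and there is nothing to prove. So let $\alpha\ge2h_0$. Take $Y$ from Appendix A for SC at this $\alpha$. Because $\kappa\le\tau$, (A3) gives
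$$E[Y1_{G(\alpha)}]+P(G(\alpha)^c)\le C\varepsilon .$$
It is therefore enough to show that $L(\hat x_{(\hat m)})\le C(Y+\varepsilon)$ on $F$. This is clear if $Y>1/16$, so assume $Y\le1/16$.

Let $m=\#\{j:\hat\lambda_j\ge\alpha\}$, so that $\hat x_\alpha=\hat x_{(m)}$. Then $\hat D_m=\|\hat x_\alpha\|_{\hat\Sigma}^2\in[D/4,9D/4]$, and hence $h\hat D_m\ge4\|\xi\|^2$.

The vector $y=\hat x_{(\hat m)}-\hat x_\alpha$ involves only sample eigenvalues that are at least $h\ge h_0/2$. On $G(h_0)$ this gives $\|y\|_\Sigma^2\le12\|y\|_{\hat\Sigma}^2$. If $\hat m=m$, then $y=0$. Two cases remain.

*Case $\hat m<m$.* Here $\hat\lambda_{\hat m+1}\ge\alpha\ge h$, so the rule stopped because $R_{\hat m}\le h\hat D_{\hat m}$. Therefore
$$\|y\|_{\hat\Sigma}^2\le R_{\hat m}/\alpha\le h\hat D_m/\alpha\le5D\varepsilon .$$

*Case $\hat m>m$.* The rule did not stop at $\hat m-1$, so $R_{\hat m-1}>h\hat D_m\ge4\|\xi\|^2$. Let $\Pi$ project on the $\hat\phi_j$ with $j\ge\hat m$. Since $\|\Pi\hat\sigma\|^2=R_{\hat m-1}$,
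$$\|\xi\|\le\|\Pi\hat\sigma\|-\|\xi\|\le\|\Pi\hat\Sigma x\|\le\hat\lambda_{\hat m}^{1/2}\|\rho(\hat\Sigma)x\|_{\hat\Sigma}.$$
Moreover, $y=\sum_{m<j\le\hat m}(x'\hat\phi_j+\xi'\hat\phi_j/\hat\lambda_j)\hat\phi_j$. Hence
$$\|y\|_{\hat\Sigma}\le\|\rho(\hat\Sigma)x\|_{\hat\Sigma}+\hat\lambda_{\hat m}^{-1/2}\|\xi\|\le2\sqrt{DY}.$$

In all cases $\|\hat x_{(\hat m)}-x\|_\Sigma^2\le CD(Y+\varepsilon)$, and (1) applies. The event $F$ does not depend on $\alpha$, so we may take the infimum. ∎

## Appendix E. Proof of Proposition 6

Constants here depend on $(K,\Lambda,\kappa)$. Put $\beta=(\log N)/n$, so that $\eta=\Lambda^2\beta/N$. Since $L\le2$, we may assume that $\beta$ is below a small constant. Let $B_i$ be the $i$th row of $B$, so that $\|B_i\|^2\le\Lambda$.

*Step 1: the error in $W$.* We show that
$$E\|W-\Psi\|_F^2\le C(N/T+1). \tag{A4}$$
Suppose first that $\|\Delta\|\le N/(2\Lambda)$. By Weyl's inequality, all nonzero eigenvalues of $\hat\Sigma_K$ and $BB'$ are at least $N/(2\Lambda)$. Let $X$ and $X_0$ be the positive semidefinite square roots of these two matrices, with eigenpairs $(a_i,p_i)$ and $(a_j^0,p_j^0)$. For $l=1,2$,
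$$\|X^l-X_0^l\|_F^2=\sum_{i,j}\big(a_i^l-(a_j^0)^l\big)^2(p_i'p_j^0)^2 .$$
Unless both eigenvalues vanish, $(a_i+a_j^0)^2\ge N/(2\Lambda)$. Also, $\hat\Sigma_K-BB'$ has rank at most $2K$ and norm at most $2\|\hat\Sigma-BB'\|\le2(\|\Delta\|+\Lambda)$. Therefore
$$\|X-X_0\|_F^2\le\frac{2\Lambda}N\|\hat\Sigma_K-BB'\|_F^2\le\frac CN(\|\Delta\|^2+1).$$

The entry $W_{ii}$ is the clipped value of $\hat\sigma_i^2-\|X_i\|^2$, where $X_i$ is the $i$th row of $X$. Similarly, $\Psi_{ii}=\sigma_i^2-\|X_{0,i}\|^2\in[1/\Lambda,\Lambda]$. Hence
$$|W_{ii}-\Psi_{ii}|\le C\big(|\hat\sigma_i-\sigma_i|+\|X_i-X_{0,i}\|\big).$$
This follows from the bounds on $\sigma_i$ and $\|X_{0,i}\|=\|B_i\|$ when the sum in parentheses is at most one, and from the clipping otherwise. Summing over $i$,
$$\|W-\Psi\|_F^2\le C\big(\|\hat\sigma-\sigma\|^2+(\|\Delta\|^2+1)/N\big).$$
This also holds when $\|\Delta\|>N/(2\Lambda)$, because the left side is at most $\Lambda^2N$. Lemma A1(c) now gives (A4).

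*Step 2: the noise of the iteration.* Condition on the first $n$ returns. Put
$$v_t=W^{1/2}w_t,\qquad v^*=W^{1/2}x,\qquad\tilde u_t=W^{-1/2}u_t,\qquad\Gamma=W^{-1/2}\Sigma W^{-1/2}.$$
Then $\|w_n-x\|_\Sigma=\|v_n-v^*\|_\Gamma$. The $\tilde u_t$ are i.i.d. and centered, have covariance $\Gamma$, and satisfy Assumption B with constant $2\kappa$. The top $K$ eigenvalues of $\Gamma$ lie in $[N/\Lambda^2,\Lambda^2N]$, and the others are at most $\Lambda^2$. For small $\beta$ we have $\eta\|\Gamma\|\le1$.

Let $J=I-\eta\Gamma$. The mean of $v_t$ is $m_t=J^tv_0$, and
$$v_t-m_t=-\eta\sum_{s=0}^{t-1}J^{t-1-s}(\tilde u_{s+1}\tilde u_{s+1}'-\Gamma)v_s .$$
The summands are martingale differences. Put $U_t=E\|v_t-m_t\|_\Gamma^2$ and $V_t=E\|v_t\|_\Gamma^2=\|m_t\|_\Gamma^2+U_t$. Since $\operatorname{tr}(\Gamma^2J^{2j})\le C(N^2e^{-2\beta j}+N)$, Lemma A1(a) gives
$$U_t\le C\beta^2\sum_{s<t}\big(e^{-2\beta(t-1-s)}+N^{-1}\big)V_s .$$

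Let $f_t=Ne^{-\beta t}+1$, so that $\|m_t\|_\Gamma^2\le\Lambda^2\|v_0\|^2f_t$. Summing geometric series and using $\beta n=\log N\le N$, we obtain
$$\beta^2\sum_{s<t}\big(e^{-2\beta(t-1-s)}+N^{-1}\big)f_s\le C\beta f_t\qquad(t\le n).$$
For small $\beta$, induction on $t$ now gives $V_t\le2\Lambda^2\|v_0\|^2f_t$ and $U_t\le C\beta\|v_0\|^2f_t$. Since $f_n=2$,
$$U_n\le C\beta\|\hat\sigma\|^2. \tag{A5}$$

*Step 3: the mean of the iteration.* We have $\|x\|\le\Lambda\|\sigma\|\le C\sqrt N$ and $BB'x=\sigma-\Psi x$. As $B'B\succeq(N/\Lambda)I$, it follows that $\|B'x\|\le C$. The same identity, read coordinate by coordinate, then gives $\max_i|x_i|\le C$.

Let $P$ project on the top $K$ eigenvectors of $\Gamma$. Using $e^{-2\beta n}=N^{-2}$ and $\Gamma v^*=W^{-1/2}\sigma$, we find
$$\|Pm_n\|_\Gamma^2\le C\|v_0\|^2/N,\qquad\|Pv^*\|_\Gamma^2\le\Lambda^2\|\Gamma v^*\|^2/N\le C .$$
On the range of $I-P$, the $\Gamma$-norm is at most $\Lambda$ times the Euclidean norm, and
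$$\|(I-P)(m_n-v_0)\|^2\le(n\eta\Lambda^2)^2\|v_0\|^2\le C\|v_0\|^2/N .$$
Finally,
$$v_0-v^*=W^{-1/2}\big[(\hat\sigma-\sigma)+(\Psi-W)x+BB'x\big].$$
Here $\|(\Psi-W)x\|\le C\|W-\Psi\|_F$. Also $\|(I-P)W^{-1/2}B\|^2\le\|(I-P)\Gamma(I-P)\|\le\Lambda^2$. Collecting terms,
$$\|m_n-v^*\|_\Gamma^2\le C\big(1+\|\hat\sigma\|^2/N+\|\hat\sigma-\sigma\|^2+\|W-\Psi\|_F^2\big). \tag{A6}$$

Add (A5) and (A6) and take expectations over the first $n$ returns. By (A4), Lemma A1(c) and $E\|\hat\sigma\|^2\le\Lambda N$,
$$E\|w_n-x\|_\Sigma^2\le C\Big(1+\frac{N\log N}T\Big).$$
The result follows from (1) and $D\ge N/\Lambda$. ∎
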